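# The worst-case cost of the farthest half-space rule in projection algorithms for nonmonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dinh, Thanh, Tuyen and Chen recently replaced the shrinking projection in algorithms for nonmonotone equilibrium problems by a projection that uses only the farthest stored half-space. We determine the worst-case cost of their fixed-step and linesearch algorithms, run with a constant regularization parameter and step lengths in $(0,1]$. On variational inequalities with a bounded Lipschitz operator and a Minty solution, reaching residual $\varepsilon$ takes exactly of order $\varepsilon^{-4}$ iterations in the worst case. The lower bound is attained by problems on a half-space of $\mathbb R^4$, depending on $\varepsilon$, for which the shrinking projection needs $O(\varepsilon^{-2})$ iterations. For bounded Hölder operators we find the exact orders of the numbers of iterations and linesearch trials, for every trial sequence. We then show that also enforcing the newest cut preserves strong convergence in Hilbert spaces and gives $O(\varepsilon^{-2})$ iterations, for possibly nonsmooth bifunctions satisfying a two-sided Lipschitz-type condition.

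**Keywords** Nonmonotone equilibrium problem · Farthest half-space · Armijo linesearch · Iteration complexity · Strong convergence

**Mathematics Subject Classification** 90C33 · 90C60 · 47J20 · 65K15

## 1 Introduction

Let $\Omega$ be a nonempty closed convex subset of a real Hilbert space $\mathbb H$, contained in an open convex set $\Theta$. Let $f:\Omega\times\Theta\to\mathbb R$ satisfy $f(x,x)=0$ on $\Omega$. The equilibrium problem $\mathrm{EP}(\Omega,f)$ [1] is:

$$\text{Find } x^*\in\Omega \text{ such that } f(x^*,y)\ge 0,\quad \forall y\in\Omega .$$

Its Minty set is $S_M=\{p\in\Omega: f(y,p)\le0,\ \forall y\in\Omega\}$. The choice $f(x,y)=\langle F(x),y-x\rangle$ gives the variational inequality $\mathrm{VIP}(\Omega,F)$.

When $S_M\neq\emptyset$, the problem can be solved without monotonicity by accumulating half-spaces, or cuts, that contain $S_M$. The methods of [2, 4, 15, 18] project onto the intersection of all cuts, so their subproblems grow. Building on [5, 12, 16, 17], Dinh, Thanh, Tuyen and Chen [6] use only the cut farthest from the current point, followed by a step of Haugazeau's type [9]. With a constant parameter $\gamma$, their linesearch method reads as follows. Here $\partial_2f(z,x)$ is the subdifferential at $x$ of $f(z,\cdot)$ on $\Theta$, which is $\{F(z)\}$ for a variational inequality.

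**Algorithm DTTC.**

*Initialization.* Take $x^0=x^g\in\Omega$, $\gamma>0$, $\mu\in(0,1)$, and a trial sequence $\{\eta_m\}_{m\ge0}\subset(0,1]$ strictly decreasing to $0$.

*Step 1.* Compute $y^k=\arg\min\{\gamma f(x^k,y)+\frac12\|y-x^k\|^2:y\in\Omega\}$ and the residual $r_k=\|x^k-y^k\|$. Stop if $r_k=0$.

*Step 2.* Let $m_k$ be the least $m\ge0$ for which $z=x^k+\eta_m(y^k-x^k)$ satisfies
$$f(z,x^k)-f(z,y^k)\ge \mu r_k^2/\gamma. \tag{1}$$
Call this point $z^k$ and put $\theta_k=\eta_{m_k}$.

*Step 3.* Take $w^k\in\partial_2f(z^k,x^k)$ and set $T_k=\{x:\langle w^k,x-x^k\rangle+f(z^k,x^k)\le0\}$. Compute
$$u^k=P_{\Omega\cap T_{t_k}}(x^k),\qquad t_k\in\arg\max\{d(x^k,T_j):0\le j\le k\}.$$

*Step 4.* Compute $x^{k+1}=P_{\Omega\cap\Pi_k\cap\Sigma_k}(x^g)$, where
$$\Pi_k=\{x:\|x-u^k\|\le\|x-x^k\|\},\qquad \Sigma_k=\{x:\langle x-x^k,x^g-x^k\rangle\le0\}.$$

This is Algorithm 4 of [6]. We read the symbol $\Omega_k$ in its last step as $\Pi_k$, which is defined there and used in the other algorithms of that paper. Algorithm 3 of [6] with $\lambda\le1$ is the case where the first trial $\eta_0=\lambda$ is always accepted.

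Strong convergence is proved in [6], without a rate. We ask what the farthest half-space rule costs in iterations, and how that cost depends on the trial sequence, which [6] leaves free. The natural benchmark is due to Dang and Lan [3]. For finite-dimensional variational inequalities with $S_M\ne\emptyset$, their extragradient methods need $O(\varepsilon^{-2})$ iterations for Lipschitz operators and $O(\varepsilon^{-2/\nu})$ for Hölder operators. Their linesearch requires a projection at each trial. The search along a segment in Step 2, which goes back to [10, 14], requires none, but its usual analysis gives only $O(\varepsilon^{-4})$ in the Lipschitz case.

Our contributions are as follows.

- The order $\varepsilon^{-4}$ is exact for Algorithm DTTC on variational inequalities with a bounded Lipschitz operator and $S_M\neq\emptyset$, already in $\mathbb R^4$. Two old cuts can prevent every new cut from being selected for that long.
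- For bounded Hölder operators the exact order is $\theta(\varepsilon)^{-2}\varepsilon^{-4}$, where $\theta(\varepsilon)$ is an explicit member of the trial sequence. No sequence improves the order of the number of trials achieved by geometric sequences.
- We give a strongly convergent algorithm that also enforces the newest cut. Under assumptions (A1), (A2), (H) below and $S_M\ne\emptyset$, it needs $O(\theta(\varepsilon)^{-2}\varepsilon^{-4/(1+\nu)})$ iterations. In the Lipschitz case this is $O(\varepsilon^{-2})$. We know of no earlier bound of this order for the linesearch (1) with arbitrary $\gamma$.

Slow zigzagging in a thin wedge is classical for the relaxation method [8], and slow convergence of Haugazeau's method is studied in [13]. In our setting the algorithm must generate the wedge itself, and its steps must be of the order of the *square* of the residual.

Section 2 contains the theorems and their proofs. Section 3 applies them to the shrinking projection and to particular trial sequences.

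## 2 Main results

We use the following assumptions, where $\nu\in(0,1]$ and $L>0$.

- **(A1)** $f$ is continuous on $\Omega\times\Omega$.
- **(A2)** Each $f(x,\cdot)$ is convex on $\Theta$ and subdifferentiable on $\Omega$, and $\partial_2f$ is bounded on bounded subsets of $\Omega\times\Omega$.
- **(H)** $|f(x,z)-f(x,y)-f(y,z)|\le L\|x-y\|^\nu\|y-z\|$ for all $x,y,z\in\Omega$.

**Remark 1** Condition (H) holds for $f(x,y)=\langle F(x),y-x\rangle+\varphi(y)-\varphi(x)$ whenever
$$\|F(x)-F(y)\|\le L\|x-y\|^\nu,\quad \forall x,y\in\Omega. \tag{2}$$
Both numerical examples of [6] have this form, with $\nu=1$ and nonsmooth $\varphi$. For $\nu=1$, (H) implies the Lipschitz-type condition of [6].

For $\varepsilon>0$ define
$$m(\varepsilon)=\min\{m\ge0:\gamma L\eta_m^\nu\le(1-\mu)\varepsilon^{1-\nu}\},\qquad \theta(\varepsilon)=\eta_{m(\varepsilon)}. \tag{3}$$
Both are constant when $\nu=1$. Let $N(\varepsilon)$ be the first $k$ with $r_k<\varepsilon$, and write
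$$s_k=\|x^{k+1}-x^k\|,\qquad \delta_k=f(z^k,x^k).$$
The optimality condition in Step 1 is
$$\gamma[f(x^k,y)-f(x^k,y^k)]\ge\langle x^k-y^k,y-y^k\rangle,\quad\forall y\in\Omega. \tag{4}$$
Hence $x^k$ is a solution if $r_k=0$. Taking $y=x^k$ gives
$$r_k^2/\gamma\le-f(x^k,y^k)\le\|v\|r_k,\quad \forall v\in\partial_2f(x^k,x^k). \tag{5}$$
By (A2), the sequences $\{y^k\}$, $\{z^k\}$, $\{w^k\}$ are therefore bounded whenever $\{x^k\}$ is.

**Lemma 1** *Assume (A1), (A2), (H), and let $r_k\ge\varepsilon$. Then $m_k\le m(\varepsilon)$, and*
$$\delta_k\ge\frac{\mu\theta_kr_k^2}{\gamma},\qquad -f(x^k,y^k)\le\frac{\delta_k}{\mu\theta(\varepsilon)}. \tag{6}$$

*Proof* For $z=x^k+\eta(y^k-x^k)$, condition (H) gives
$$f(z,x^k)-f(z,y^k)\ge-f(x^k,y^k)-L\eta^\nu r_k^{1+\nu}. \tag{7}$$
By (3) and (5), the trial $\theta=\theta(\varepsilon)$ passes the test (1). So $m_k\le m(\varepsilon)$ and $\theta_k\ge\theta$.

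Convexity of $f(z^k,\cdot)$ and $f(z^k,z^k)=0$ give $\delta_k\ge\theta_k[f(z^k,x^k)-f(z^k,y^k)]$. With (1), this proves the first inequality. Since $\theta\theta_k^\nu\le\theta^\nu\theta_k$, (7) also yields
$$-\theta f(x^k,y^k)\le\delta_k+L\theta^\nu\theta_kr_k^{1+\nu}\le\delta_k+(1-\mu)\theta_kr_k^2/\gamma\le\delta_k/\mu.\qquad\square$$

The next lemma is the standard property of Haugazeau's step.

**Lemma 2** *Let $x^0=x^g$ and $x^{j+1}=P_{A_j\cap\Sigma_j}(x^g)$, where the closed convex sets $A_0,\dots,A_{k-1}$ contain a point $p$. Then $x^1,\dots,x^k$ are well defined, $p\in\Sigma_k$, the numbers $\|x^j-x^g\|$ are nondecreasing for $j\le k$, and*
$$\sum_{j<k}s_j^2\le\|x^k-x^g\|^2\le\|p-x^g\|^2-\|p-x^k\|^2 .$$

*Proof* We have $\Sigma_0=\mathbb H$, and the characterization of the projection gives $A_j\cap\Sigma_j\subset\Sigma_{j+1}$. So $p\in\Sigma_k$ by induction. Every $x\in\Sigma_j$ satisfies $\|x-x^j\|^2\le\|x-x^g\|^2-\|x^j-x^g\|^2$. Apply this to $x=x^{j+1}$ and to $x=p$. $\square$

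Our first theorem makes the argument of [6] quantitative.

**Theorem 1** *Assume (A1), (A2), (H), $S_M\ne\emptyset$ and $d(x^g,S_M)\le D$. Then $\{w^k\}$ in Algorithm DTTC is bounded, say by $M$, and*
$$N(\varepsilon)\le\Big(\frac{2\gamma MD}{\mu\,\theta(\varepsilon)\,\varepsilon^2}\Big)^2 .$$
*Each iteration $k<N(\varepsilon)$ uses at most $m(\varepsilon)+1$ trials.*

*Proof* The subgradient inequality gives $S_M\subset T_j$ for all $j$, and hence $S_M\subset\Omega\cap\Pi_k$. By Lemma 2, $\{x^k\}$ is bounded and $\sum s_k^2\le D^2$. For $k<N(\varepsilon)$, Lemma 1 and $x^{k+1}\in\Pi_k$ give
$$\frac{\mu\theta(\varepsilon)\varepsilon^2}{\gamma M}\le\frac{\delta_k}{\|w^k\|}=d(x^k,T_k)\le d(x^k,T_{t_k})\le\|u^k-x^k\|\le2s_k .$$
Squaring and summing proves the bound. The claim on trials is part of Lemma 1. $\square$

Fix $\nu\in(0,1]$ and $L,M,D>0$. Let $\mathcal P$ be the class of problems $\mathrm{VIP}(\Omega,F)$, with starting point $x^g$, that satisfy (2), $\|F\|\le M$ on $\Omega$, and $d(x^g,S_M)\le D$. Theorem 1 is sharp on this class.

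**Theorem 2** *Fix $\gamma$, $\mu$ and $\{\eta_m\}$. There are $c,\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0)$, some problem in $\mathcal P$ with $\Omega=\{x\in\mathbb R^4:x_4\ge0\}$ and $x^g=0$ makes Algorithm DTTC perform at least*
$$c\,\theta(\varepsilon)^{-2}\varepsilon^{-4}$$
*iterations $k<N(\varepsilon)$ with $m_k=m(\varepsilon)$. This holds however ties are broken in Step 3.*

*Proof* Identify $\mathbb R^2$ with the plane $x_3=x_4=0$. Put $\tau=\gamma\eta_0$ and $\theta=\theta(\varepsilon)$. We fix, in this order and independently of $\varepsilon$, a large integer $n\ge4$, a small length $h$, a small angle $\beta>0$ and a small radius $\rho$. A further angle $\alpha\in(0,\pi/8]$, chosen in (11), tends to $0$ with $\varepsilon$.

Let $e,e'\in\mathbb R^2$ be unit vectors with $\langle e,e'\rangle=\sigma:=\sqrt{1-1/n}\ge\mu$. Put $h'=\sigma h$ and $g=2h/\tau$, and require $g\le\frac12\min\{1,M\}$ and $(n+2)h\le D$. The first iterates will be
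$$\xi^k=khe\ \ (0\le k\le n-2),\quad \xi^{n-1}=(n-1)h'e',\quad \xi^n=(n-\tfrac12)h'e',\quad \xi^{n+1}=(n-\tfrac14)h'e'.$$
Take an orthonormal basis $a,b$ of $\mathbb R^2$ with $e'=b\cos\beta+a\sin\beta$, and set
$$p=(n-\tfrac34)h'e'+\tfrac78h'b,\qquad a_\pm=b\sin\alpha\pm a\cos\alpha,\qquad v_\pm(x)=\langle a_\pm,p-x\rangle .$$
The first cuts will meet $\mathbb R^2$ in the half-planes
$$H_k=\{\langle x,e\rangle\ge(k+2)h\}\ \ (k\le n-3),\qquad H_{n-2}=\{\langle x,e'\rangle\ge nh'\},$$
$$H_{n-1}=\{v_+\le0\},\qquad H_n=\{v_-\le0\}.$$
The last two form a wedge of angle $2\alpha$ with apex $p$. As $\alpha\to0$, both $d_+:=v_+(\xi^{n-1})$ and $d_-:=v_-(\xi^n)$ tend to $\frac14h'\sin\beta$. So, for small $\alpha$,
$$\tfrac18h'\sin\beta\le d_\pm\le\tfrac12h'\sin\beta,\qquad \xi^n\in H_{n-1}. \tag{8}$$
Because $n\sigma^2=n-1$, the signed distances (positive outside) from $(n-t)h'e'$ to $H_{n-2}$ and $H_{n-3}$ are, respectively,
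$$th'\quad\text{and}\quad\sigma th'. \tag{9}$$

Define
$$E(x)=\|p\|^2-\|x\|^2,\qquad Z=\{x\in\mathbb R^2:\|x\|\ge\|\xi^{n+1}\|,\ \|x-p\|^2\le E(x)\}.$$
As $\beta\to0$, we have $p\to(n+\frac18)h'e'$. Thus $p\in Z$ for small $\beta$, and by (9) we can choose $\rho>0$ such that:

- $\rho^2<E(\xi^{n+1})$;
- the closed disc $B(p,\rho)$ lies in $H_0\cap\dots\cap H_{n-2}$;
- every vector in $B(p,\rho)$ makes an angle of at most $\pi/8$ with $b$.

The rest of the proof consists of five statements.

**Statement 1.** *There is a map $G:\mathbb R^2\to\mathbb R^2$ satisfying (2) with constant $L/2$, $\|G\|\le g$ and $\langle G(x),x-p\rangle\ge0$ everywhere, and taking the values*

- *$-ge$ at $khe$ for $0\le k\le n-1$, and $-ge'$ at $nhe$;*
- *$-d_+a_+/\tau$ on $X_+=\{\xi^{n-1},\ \xi^{n-1}+d_+a_+\}$;*
- *$-d_-a_-/\tau$ on $X_-=\{\xi^n,\ \xi^n+d_-a_-\}$;*
- *$0$ on $Z'=\{x\in\mathbb R^2:d(x,Z)\le h'/20\}$.*

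Choose $\kappa>0$ with $(5\kappa)^\nu\le L/2$. We first show that the prescribed values are $\kappa$-Lipschitz. In the limit $\beta=0$, the distance from $p$ to the line $\mathbb Re$ exceeds $\sqrt n\,h'$, while $\|x-p\|^2\le E(\xi^{n+1})<\frac34nh'^2$ on $Z$. Hence, for small $\beta$, the sets $X_+,X_-,Z'$ are at distance at least $\sqrt n\,h'/10$ from that line. Comparing norms shows that they are at distance at least $h'/10$ from one another.

Difference quotients involving a point $khe$ are therefore $O(1/(\tau\sqrt n))$, since also $\|e-e'\|=O(1/\sqrt n)$. All others are at most $10\sin\beta/\tau$ by (8). Both bounds are below $\kappa$ for large $n$ and small $\beta$.

By Kirszbraun's theorem [11], a Lipschitz map from a subset of $\mathbb R^2$ to $\mathbb R^2$ extends to the whole plane with the same constant. Take such an extension, project its values onto the disc of radius $g$ about $0$, and call the result $G_0$. Since $p\in Z$, we have $\|G_0(x)\|\le\kappa\|x-p\|$. Put $G(p)=0$ and, with $q_x=(x-p)/\|x-p\|$,
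$$G(x)=G_0(x)+\max\{0,-\langle G_0(x),q_x\rangle\}\,q_x .$$
This is the projection of $G_0(x)$ onto $\{w:\langle w,q_x\rangle\ge0\}$. It leaves the prescribed values unchanged, because $p$ lies in every $H_k$. From $\|q_x-q_{x'}\|\le2\|x-x'\|/\|x-p\|$ we get
$$\|G(x)-G(x')\|\le2\|G_0(x)\|\,\|q_x-q_{x'}\|+\kappa\|x-x'\|\le5\kappa\|x-x'\|.$$
Finally $\|G\|\le g\le\frac12$ and $\min\{5\kappa t,1\}\le(5\kappa t)^\nu$, which gives the Hölder bound.

**Statement 2.** *For small $\varepsilon$, the following operator defines a problem in $\mathcal P$:*
$$F(x)=G(x_1,x_2)-\chi(x)e_3+\tfrac M2e_4,\qquad \chi(x)=\max\{0,\ \varepsilon/\gamma-L\,d((x_1,x_2,x_3,0),Z)^\nu\}.$$

Clearly $\|F\|\le M$ for small $\varepsilon$. The function $\chi$ satisfies (2), so (2) holds for $F$ at any two points where $G$ vanishes at both or $\chi$ vanishes at both. Otherwise $\chi\ne0$ at one point $x$ and $G\neq0$ at the other point $x'$. For small $\varepsilon$ we then have $\|x-x'\|\ge h'/40$ and
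$$\|F(x)-F(x')\|\le\tfrac L2\|x-x'\|^\nu+\varepsilon/\gamma\le L\|x-x'\|^\nu.$$
Put $p^*=p+he_3$, so that $\|p^*\|\le D$. Each of the three terms of $F(x)$ has a nonnegative inner product with $x-p^*$ for $x\in\Omega$, since $\chi(x)\neq0$ forces $x_3<h$. Thus $p^*\in S_M$.

**Statement 3.** *We have $x^k=\xi^k$ for $k\le n+1$. For $k\le n$, we have $T_k\cap\mathbb R^2=H_k$ and $r_k\ge\varepsilon$.*

Suppose $x^k=\xi^k$ with $k\le n$. Then $y^k=x^k-\gamma G(x^k)$, so $r_k$ is bounded below independently of $\varepsilon$. The first trial point $z=x^k-\tau G(x^k)$ is one of the points listed in Statement 1. It satisfies $\chi(z)=0$ and $\langle G(z),G(x^k)\rangle\ge\sigma\|G(x^k)\|^2$. It is therefore accepted, and $T_k\cap\mathbb R^2=H_k$. Moreover,
$$d(x,T_k)=\omega_k\,d(x,H_k)\quad(x\in\mathbb R^2),\qquad \omega_k=\frac{\|G(z^k)\|}{\sqrt{\|G(z^k)\|^2+M^2/4}}. \tag{10}$$
The weights $\omega_0,\dots,\omega_{n-2}$ are equal, and $\omega_{n-1},\omega_n$ are no larger.

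Whenever such a cut $T_j$ is selected at a point $x^k\in\mathbb R^2$, Steps 3 and 4 take place in the plane. Indeed, setting the last two coordinates to zero maps $\Omega\cap T_j$ into itself, so $u^k=P_{H_j}(x^k)$. The same map preserves $\Omega\cap\Pi_k\cap\Sigma_k$, so $x^{k+1}\in\mathbb R^2$.

We can now follow the iterates.

- For $k\le n-3$, the newest cut is the farthest, and $x^{k+1}=(k+1)he$.
- At $\xi^{n-2}$, the distances to $H_{n-2}$ and $H_{n-3}$ are $2h'$ and $h<2h'$. So $\Pi_{n-2}=\{\langle x,e'\rangle\ge(n-1)h'\}$. Its point of least norm is $\xi^{n-1}$, which lies in $\Sigma_{n-2}$ because $(n-1)\sigma^2\ge n-2$.
- At $\xi^{n-1}$ and $\xi^n$, (8)–(10) show that $T_{n-2}$ is still the unique farthest cut. The next iterates are $\xi^n$ and $\xi^{n+1}$.

**Statement 4.** *Put $\omega=h'\sin\beta/(8\tau M)$ and define $\alpha$ by*
$$\sin\alpha=\frac{72\|p\|}{\omega\rho^2\gamma M}\,\theta\varepsilon^2. \tag{11}$$
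*Let $k_1$ be the first $k\ge n+1$ with $E(x^k)<\rho^2/12$. For $n+1\le k<k_1$ we have $x^k\in Z$, $r_k=\varepsilon$, $m_k=m(\varepsilon)$ and $t_k\le n$.*

We use induction on $k$. All cuts selected before iteration $k$ are among $T_0,\dots,T_n$, which contain $p$. So $x^k\in\mathbb R^2$, and Lemma 2 gives $x^k\in Z$. Hence $y^k=x^k+\varepsilon e_3$, and the test (1) becomes
$$\varepsilon/\gamma-L(\eta_m\varepsilon)^\nu\ge\mu\varepsilon/\gamma .$$
This gives $m_k=m(\varepsilon)$ and $z^k=x^k+\theta\varepsilon e_3$. Consequently, for all $x\in\mathbb R^2$ and $n<j\le k$,
$$d(x,T_j)=\frac{\chi(z^j)\,\theta\varepsilon}{\|F(z^j)\|}\le\frac{2\theta\varepsilon^2}{\gamma M}. \tag{12}$$

On the other hand, put $A=\langle b,p-x^k\rangle+|\langle a,p-x^k\rangle|$. Since $|\langle p,a\rangle|\le\langle p,b\rangle$, we have
$$\tfrac12E(x^k)\le\langle p,p-x^k\rangle\le\langle p,b\rangle A .$$
It follows that
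$$\max\{v_+(x^k),v_-(x^k)\}\ge A\sin\alpha\ge\frac{\rho^2\sin\alpha}{24\|p\|}.$$
By (8), $\omega_{n-1},\omega_n\ge\omega$. So one of $T_{n-1},T_n$ is at distance at least $3\theta\varepsilon^2/(\gamma M)$ from $x^k$. Comparison with (12) gives $t_k\le n$.

In particular $k_1\le N(\varepsilon)$, which is finite by Theorem 1.

**Statement 5.** *We have $k_1-(n+1)\ge1/(24\sin^2\alpha)$.*

Write $E_k=E(x^k)$, a nonincreasing sequence. For $k<k_1$, the inequality $\langle p-u^k,u^k-x^k\rangle\ge0$ shows that $(x^k+p)/2\in\Pi_k$. This midpoint also lies in $\Omega\cap\Sigma_k$, so $E_{k+1}\ge E_k/2$.

Let $k_0$ be the first index with $E_{k_0}\le\rho^2$. Then $E_{k_0}\ge\rho^2/2$ and $n+1<k_0<k_1$.

For $k_0\le k<k_1$ we have $x^k\in B(p,\rho)$, so the selected cut is $T_{n-1}$ or $T_n$. Let $d_k=v_\pm(x^k)>0$, with the sign belonging to that cut. In the plane, $\Pi_k=\{v_\pm\le d_k/2\}$. This constraint is active at $x^{k+1}$, because the least-norm point $x^k$ of $\Sigma_k$ violates it. Thus $v_\pm(x^{k+1})=d_k/2>0$. Since $v_++v_-\le2\rho\sin\alpha$ on $B(p,\rho)$, we obtain
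$$d_{k+1}\le\max\{d_k/2,\ 2\rho\sin\alpha\}\quad(k+1<k_1),\qquad d_{k_0}^2\le\|p-x^{k_0}\|^2\le E_{k_0}.$$

By the angle conditions, there is a unit vector $t\perp x^k$ in $\mathbb R^2$ with $\langle t,a_\pm\rangle\ge1/\sqrt2$. The point $x^k+d_kt/\sqrt2$ lies in $\Omega\cap\Pi_k\cap\Sigma_k$, so $E_k-E_{k+1}\le d_k^2/2$. Summing,
$$\frac{\rho^2}{12}>E_{k_1}\ge E_{k_0}-\frac23E_{k_0}-2(k_1-k_0)\rho^2\sin^2\alpha\ge\frac{\rho^2}6-2(k_1-k_0)\rho^2\sin^2\alpha .$$
This proves Statement 5. Together with Statement 4 and (11), it proves the theorem. $\square$

Below, $\asymp$ means equality up to positive constant factors as $\varepsilon\to0$.

**Corollary 1** *On $\mathcal P$, the worst-case numbers of iterations and of trials that Algorithm DTTC needs to reach $r_k<\varepsilon$ satisfy*
$$N^*(\varepsilon)\asymp\theta(\varepsilon)^{-2}\varepsilon^{-4},\qquad W^*(\varepsilon)\asymp(m(\varepsilon)+1)\,\theta(\varepsilon)^{-2}\varepsilon^{-4}.$$
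*For $\nu=1$, both have order $\varepsilon^{-4}$.*

An operator with Lipschitz constant $L=2\sqrt{L_1L_2}$ gives a bifunction of Lipschitz type with constants $L_1,L_2$. So the order $\varepsilon^{-4}$ is also exact for Algorithm 3 of [6], with any admissible constant $\gamma$ and $\lambda\le1$.

The delay in Theorem 2 occurs because new cuts are computed but not used. The next algorithm always uses the newest one.

**Algorithm 1.**

*Initialization and Steps 1, 2.* As in Algorithm DTTC.

*Step 3.* Set $C_k=\{x\in\Omega:f(z^k,x)\le0\}$ and choose $t_k\in\arg\max\{f(z^j,x^k):0\le j\le k\}$.

*Step 4.* Compute $x^{k+1}=P_{C_k\cap C_{t_k}\cap\Sigma_k}(x^g)$.

For a variational inequality, $C_k=\Omega\cap T_k$. One projection onto $\Omega$ intersected with three half-spaces then replaces the two projections in Steps 3 and 4 of Algorithm DTTC. For a general bifunction, two of the three constraints are convex and may be nonlinear.

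A single step of Algorithm 1 can still be very short. The next lemma shows that this cannot persist. Its proof tests the regularized gap function of Fukushima [7] at one iterate against a later iterate.

**Lemma 3** *Assume (A1), (A2), (H), and let $0<\varepsilon\le1$. Let $x^0,\dots,x^N\in\Omega$, with $y^k,z^k$ given by Steps 1 and 2. Suppose that*
$$r_k\ge\varepsilon\ \text{ and }\ f(z^k,x^{k+1})\le0\quad(k<N),\qquad \sum_{k<N}s_k^2\le D^2 .$$
*Then, with $C$ depending only on $\gamma,\mu,L,\nu$,*
$$N\le C\big(1+D^2+|f(x^0,y^0)|\big)\,\theta(\varepsilon)^{-2}\varepsilon^{-4/(1+\nu)}. \tag{13}$$

*Proof* Write $\theta=\theta(\varepsilon)$ and $\Lambda=\varepsilon^{-2(1-\nu)/(1+\nu)}\ge1$. The constant $C$ may change from line to line. By (H), (6) and Young's inequality, for $j<N$,
$$f(x^j,x^{j+1})\le f(z^j,x^{j+1})-\delta_j+L(\theta_jr_j)^\nu s_j\le-\tfrac12\delta_j+Ks_j^2, \tag{14}$$
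where $K=\frac{\gamma L^2}{2\mu}\max\{1,\theta^{2\nu-1}\}\,\varepsilon^{2\nu-2}$. We have $\min\{1,2\nu\}\ge2\nu^2/(1+\nu)$, and $\theta^\nu\le C\varepsilon^{1-\nu}$ by (3). Therefore
$$\theta K\le C(\theta^\nu)^{2\nu/(1+\nu)}\varepsilon^{2\nu-2}\le C\Lambda .$$

Put $J=\lceil4/(\mu\theta)\rceil$ and $q=\lfloor N/J\rfloor$. For $0\le i<q$, let
$$I_i=\{iJ,\dots,(i+1)J-1\},\qquad \Delta_i=\sum_{j\in I_i}\delta_j .$$
Also put $I_{-1}=\emptyset$ and $\Delta_{-1}=-4f(x^0,y^0)$. By (5) and (6),
$$\Delta_i\ge4\varepsilon^2/\gamma\qquad(-1\le i<q). \tag{15}$$

Fix $i$ with $-1\le i\le q-2$. Let $\ell_i$ and $Q_i$ be the sums of $s_j$ and of $s_j^2$ over $I_i\cup I_{i+1}$, so that $\ell_i^2\le2JQ_i$. If $i\ge0$, choose $k\in I_i$ with $\delta_k\le\Delta_i/J$. If $i=-1$, take $k=0$. In both cases $f(x^k,y^k)\ge-\Delta_i/4$, by (6) or by the definition of $\Delta_{-1}$.

With $l=(i+2)J$, the minimality of $y^k$ gives
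$$f(x^k,x^l)\ge-\tfrac14\Delta_i-\frac{\ell_i^2}{2\gamma}.$$
Telescoping, and then using (H) and (14), gives
$$f(x^k,x^l)\le\sum_{j=k}^{l-1}\big[f(x^j,x^{j+1})+L\|x^k-x^j\|^\nu s_j\big]\le-\tfrac12\Delta_{i+1}+KQ_i+L\ell_i^{1+\nu}.$$
Hence
$$\Delta_{i+1}\le\tfrac12\Delta_i+2KQ_i+2L\ell_i^{1+\nu}+\ell_i^2/\gamma .$$

For all $t\ge0$ we have $2Lt^{1+\nu}\le\varepsilon^2/\gamma+C\Lambda t^2$. To see this, distinguish whether or not the left side exceeds $\varepsilon^2/\gamma$. Using (15), we conclude that
$$\Delta_{i+1}\le\tfrac34\Delta_i+C\theta^{-1}\Lambda Q_i .$$
Since $\sum_iQ_i\le2D^2$, summation gives
$$\frac{4q\varepsilon^2}{\gamma}\le\sum_{i=0}^{q-1}\Delta_i\le3\Delta_{-1}+C\theta^{-1}\Lambda D^2 .$$
Now (13) follows from $N<(q+1)J$, $J\le5/(\mu\theta)$ and $\Lambda\varepsilon^{-2}=\varepsilon^{-4/(1+\nu)}$. $\square$

**Theorem 3** *Assume (A1), (A2), (H), $S_M\neq\emptyset$ and $d(x^g,S_M)\le D$. Then Algorithm 1 either stops at a solution of $\mathrm{EP}(\Omega,f)$ or converges strongly to one. For $0<\varepsilon\le1$, the number $N(\varepsilon)$ satisfies (13). In particular, $N(\varepsilon)=O(\varepsilon^{-2})$ when $\nu=1$.*

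*Proof* Every $C_j$ is closed and convex and contains $S_M$. By Lemma 2, the iterates are well defined and bounded, and $\sum s_k^2\le D^2$. Since $x^{k+1}\in C_k$, Lemma 3 gives the bound on $N(\varepsilon)$.

Suppose the algorithm does not stop. Put $S=\bigcap_jC_j$ and $x^*=P_S(x^g)$, and take $v^k\in\partial_2f(z^{t_k},x^k)$. These vectors are bounded by (A2). For fixed $j$ and $k\ge j$,
$$f(z^j,x^k)\le f(z^{t_k},x^k)-f(z^{t_k},x^{k+1})\le\|v^k\|s_k\to0 .$$
Each $f(z^j,\cdot)$ is weakly lower semicontinuous on $\Omega$, so every weak cluster point of $\{x^k\}$ belongs to $S$. Hence $\lim\|x^k-x^g\|\ge\|x^*-x^g\|$. Lemma 2 with $p=x^*$ then gives $x^k\to x^*$.

By the bound on $N(\varepsilon)$, we have $r_k\to0$ along a subsequence. Passing to the limit in (4) along it and using (A1), we obtain $f(x^*,y)\ge0$ for all $y\in\Omega$. $\square$

**Remark 2**

- For a variational inequality, $t_k$ in Algorithm 1 may be chosen exactly as in Algorithm DTTC. Then $d(x^k,T_j)\le s_k$ for $j\le k$, and the rest of the proof is unchanged.
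- Lemma 3 also applies to the update $x^{k+1}=P_{\Omega\cap T_k}(x^k)$ of Solodov and Svaiter [14] for variational inequalities, because $s_k^2\le\|x^k-p\|^2-\|x^{k+1}-p\|^2$ for $p\in S_M$. With constant $\gamma$, that method therefore needs $O(\varepsilon^{-2})$ iterations when $F$ is Lipschitz and $S_M\ne\emptyset$.

## 3 Examples

**Example 1** (The shrinking projection) Take $\nu=1$ and the problems of Theorem 2, and write $F=\tilde F+\frac M2e_4$. At any iterate in the hyperplane $x_4=0$ we have $r_k=\gamma\|\tilde F(x^k)\|$. So $\|\tilde F(z^k)\|\le(1/\gamma+L)r_k$, and by (6),
$$d(x^k,\Omega\cap T_k)=\frac{\delta_k}{\|\tilde F(z^k)\|}\ge\frac{\mu\theta(\varepsilon)}{1+\gamma L}\,r_k .$$
Replace Step 3 of Algorithm DTTC by the shrinking projection $u^k=P_{\Omega\cap T_0\cap\dots\cap T_k}(x^k)$ of [15]. The iterates stay in the hyperplane, and $2s_k\ge d(x^k,\Omega\cap T_k)$. Lemma 2 then gives $N(\varepsilon)=O(\varepsilon^{-2})$.

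The same bound holds for Algorithm DTTC itself if $F$ is replaced by $\tilde F$, because then $d(x^k,T_k)=d(x^k,\Omega\cap T_k)$. Thus adding a constant vector normal to the active constraint raises the count from $O(\varepsilon^{-2})$ to order $\varepsilon^{-4}$.

**Example 2** (Trial sequences) Let $\nu<1$ and put $\zeta=\big((1-\mu)\varepsilon^{1-\nu}/(\gamma L)\big)^{1/\nu}$. Then $m=m(\varepsilon)$ is the first index with $\eta_m\le\zeta$, and Corollary 1 reads
$$W^*(\varepsilon)\asymp(m+1)(\zeta/\eta_m)^2\,\varepsilon^{-2-2/\nu}.$$
Table 1 lists the results for the three kinds of sequence tested in [6].

**Table 1** Exact worst-case orders of Algorithm DTTC on $\mathcal P$ for $0<\nu<1$

| $\eta_m$ | Iterations $N^*(\varepsilon)$ | Trials $W^*(\varepsilon)$ |
|---|---|---|
| $\eta^{m+1}$, $0<\eta<1$ | $\varepsilon^{-2-2/\nu}$ | $\varepsilon^{-2-2/\nu}\log(1/\varepsilon)$ |
| $1/(m+2)$ | $\varepsilon^{-2-2/\nu}$ | $\varepsilon^{-1-3/\nu}$ |
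| $1/\sqrt{m+2}$ | $\varepsilon^{-2-2/\nu}$ | $\varepsilon^{-4/\nu}$ |

No trial sequence achieves $W^*(\varepsilon)=o(\varepsilon^{-2-2/\nu}\log(1/\varepsilon))$. Suppose one did, and put $c_m=\log(1/\eta_m)$. Letting $\zeta$ increase to $\eta_{m-1}$ gives
$$(m+1)\exp\big(2(c_m-c_{m-1})\big)=o(c_{m-1}).$$
Hence $m=o(c_{m-1})$ and $c_m-c_{m-1}=o(c_{m-1}/m)$. The second relation implies $c_m=O(\sqrt m)$, which contradicts the first.

The square-root sequence was the fastest in the experiment of [6]. This is consistent with Table 1, since that experiment has $\nu=1$, where all sequences have the same order.

## 4 Conclusion

For bounded Hölder variational inequalities with a Minty solution, we have found the exact worst-case order of Algorithm DTTC with constant $\gamma$, for every trial sequence. In the Lipschitz case it is $\varepsilon^{-4}$. Enforcing the newest cut as well reduces this to $O(\varepsilon^{-2})$, with the same linesearch and with strong convergence.

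The problems in the lower bound depend on $\varepsilon$ and are not claimed to be monotone. We have not treated the adaptive Algorithms 1 and 2 of [6]. For $\nu<1$, the bound (13) remains above the order $\varepsilon^{-2/\nu}$ of [3], and we do not know whether it is sharp.
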